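# Minimum Cost Bidirected Flow and Weighted Degree-Constrained Subgraphs in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized algorithm is given for the minimum cost integral flow problem on a bidirected network. The network has $n$ nodes and no parallel edges; its costs, capacities and demands are integers of magnitude at most $C$. The algorithm is always exact and runs in expected time $n^2\log^{O(1)}(nC)$. This is nearly linear on dense networks, where the previous bound was cubic. The same bound follows for maximum weight degree-constrained subgraphs with edge multiplicities, minimum $T$-joins, and single-source shortest paths in undirected graphs with no negative cycle. The method replaces one dense problem by a sequence of randomly perturbed ones, each solved by inspecting few edges on average.

## 1. Introduction

Bidirected flow [EJ] is the common generalization of network flow and nonbipartite matching. Gabow [G83] brought several of its versions down to the time bounds then known for directed flow and matching, by turning one instance into a sequence of sparse ones. The directed problem has since moved far ahead: with $n$ nodes and $m$ edges, a minimum cost flow can be found in time $\tilde O(m+n^{3/2})$ [BLL], or in almost linear time [CKL]. Here $\tilde O$ hides a polynomial in $\log(nC)$, where $C\ge2$ bounds the magnitude of the integer data.

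Nonbipartite problems *without costs* have recently caught up. Li, Li and Zhang [LLZ] find a maximum cardinality matching in time $n^{2+o(1)}$, and [O] gives almost linear time for matchings and for $f$-factors of simple graphs. This paper treats costs and capacities together. All of our algorithms are exact, and their time bounds are expected values.

(1) **Weighted problems with arbitrary capacities.** (i) Given a bidirected network with no parallel edges, find a minimum cost integral flow. (ii) Given a graph whose edges have multiplicities and weights, find a maximum weight subgraph with degrees $l_i\le d_i\le u_i$ (the *DCS problem*). We solve both in time $\tilde O(n^2)$. The bound announced in [G83] is $\tilde O(m^2)$. The best published method we know is Anstee's [A], one directed flow followed by $O(n)$ augmentations, which now takes time $\tilde O(nm)$.

(2) **Weighted problems with unit capacities.** For DCS on simple graphs, our bound improves the $\tilde O(mn^{2/3})$ algorithm of Duan, He and Zhang [DHZ] when $m\gg n^{4/3}$. With $F=\sum u_i$, other known bounds are $\tilde O(m\sqrt F)$ [G20] and $\tilde O(CF^\omega)$ [GS], where $\omega$ is the matrix multiplication exponent. For ordinary weighted matching, ours improves the $\tilde O(m\sqrt n)$ bound of [GT, DPS] when $m\gg n^{3/2}$.

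(3) **Joins and shortest paths.** In a simple undirected graph with integer lengths we find a minimum $T$-join in time $\tilde O(n^2)$. If no cycle is negative, we find all distances from one source in the same time. Compare $O(n(m+n\log n))$ for real lengths [G18] and $\tilde O(Cn^\omega)$ [GS].

The central procedure adds a random amount to each cost and runs Edmonds' search. The range of the perturbation shrinks on edges that the search uses, and tends to grow on edges that are inspected in vain. Multiplicative stochastic updates, a potential summed over an unknown good solution, and the neglect of big blossoms are all used for the cardinality problem in [LLZ], which builds on [L]. Our scaling follows [DPS] in discarding large blossoms and postponing a few augmentations. Rounding a fractional flow is Anstee's device [A].

The new parts are the perturbed weighted search, its lazy execution while blossoms expand, and a recursion on blossoms that allows arbitrary capacities.

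We use one algorithm as a black box.

**Directed Flow Theorem.** A minimum cost integral circulation in a directed multigraph with integer data can be found in expected time $\tilde O(m+n^2)$.

This follows from [BLL], with optimality verified by [BNW]. It also follows from [MF, Theorem 2.1].

Sections 2 and 3 develop duals and the search. Sections 4 and 5 analyze and implement perturbed searches. Section 6 combines them into phases, Section 7 proves the main theorem, and Section 8 derives the remaining results. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

## 2. Flows, Duals and Blossoms

Each node $v$ has two opposite *ports* $v^+$ and $v^-$; the port opposite $p$ is $\bar p$. An edge has two ends, or only one (a *half-edge*), and each end lies at a port. Edges are *parallel* if their ends lie at the same ports. A *flow* gives each edge an integer between 0 and its capacity, so that at each node $v$ the total at $v^+$ minus the total at $v^-$ is the demand $b_v$.

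We work in the residual network of a current flow. Each unit of capacity is an *arc*. An unused unit has the ports and cost of its edge. A used unit has the opposite ports and the negated cost. *Flipping* an arc exchanges these two forms. Identical arcs are stored together as a *bundle*.

A set $X$ of arcs is *balanced* if every node has equally many ends of $X$ at its two ports. The other flows are obtained by flipping balanced sets. Pairing ends at opposite ports splits a balanced set into balanced *walks*, each closed or terminated by two half-arcs.

Let $\partial B$ be the set of arcs with exactly one end in the node set $B$; it includes the half-arcs at $B$. A *dual* consists of numbers $y(p)=-y(\bar p)$ and a laminar family of node sets $B$, each with a value $z_B\ge0$ and a *base arc* $\eta(B)\in\partial B$. Let $\chi_B$ be $-1$ on $\eta(B)$, $+1$ on the rest of $\partial B$, and 0 elsewhere. The *slack* of an arc is
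$$s(a)=c(a)-\sum_{\text{ends } p\text{ of }a}y(p)-\sum_B z_B\chi_B(a).$$
An arc with slack 0 is *tight*. Put $Y(p)=y(p)+\sum_{B\ni p}z_B$.

If $X$ is balanced then $|X\cap\partial B|$ is even, so $\chi_B(X)$ is even and nonnegative. Also
$$c(X)=s(X)+\sum_B z_B\chi_B(X).\tag{1}$$
The *violation* of the dual is $\sum_a s(a)^-$. By (1), no balanced set costs less than minus the violation.

A *piece* is a node or a set of the family. The *sign* of an end at a node is that of its port. At a set $B$, the sign of the end of $a\in\partial B$ is $\chi_B(a)$.

A set $B$ is a *blossom* if its children (maximal subpieces) $A_0,\dots,A_k$ are joined in a cycle by tight *cycle arcs*, as follows. The end of $\eta(B)$ lies in $A_0$, where both cycle ends have the sign opposite to it. At every other child the two cycle ends have opposite signs. We allow $k=0$ only when $A_0$ is a node. It follows that if $\eta(A)$ leaves an ancestor of $A$, it is the base arc of that ancestor.

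A *certificate* is a dual with violation 0 in which every set is a blossom.

**Lemma 2.1.** Let $B$ be a blossom of a certificate and $a\in\partial B-\eta(B)$. Cycle arcs inside $B$ can be added to $\{\eta(B),a\}$ to give a set that is balanced at the nodes of $B$, and that meets each $\partial A$, for blossoms $A\subseteq B$, either not at all or in $\eta(A)$ and one other arc. If the set is flipped and these other arcs become the base arcs, all these $A$ remain blossoms.

**Proof.** Let $a$ end in $A_i$. If $i\ne0$, follow the cycle from $A_0$ to $A_i$ in the direction that arrives with sign opposite to $a$. If $i=0$, take no cycle arcs, unless $A_0$ is a node at which $a$ and $\eta(B)$ have the same sign. In that *exceptional case* take the whole cycle.

Each passage through a child uses two ends of opposite signs, so we can recurse in the children that are blossoms. Flipping negates the signs of exactly the ends used. Hence the cycle satisfies the definition with $A_i$ in the role of $A_0$. ∎

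A half-arc can be *deleted* from a certificate by also deleting the blossoms based at it. These include all their own ancestors, and no remaining slack decreases.

The next lemma lets us flip a set that is cheap but not tight.

**Lemma 2.2.** Given a certificate and a balanced set $X$, there is a balanced $X'$ with the same half-arcs and $0\le c(X')\le c(X)$, such that $X'-X$ consists of cycle arcs. After flipping $X'$ and raising costs by at most $\frac32c(X)$ in total, we obtain a certificate with the same $y$ and a subfamily of the sets, with the same values. The time is $\tilde O(n+\text{number of bundles in }X)$.

**Proof.** Repeatedly remove a maximal blossom with $\chi_B(X)>0$. By (1) the removed values sum to at most $c(X)/2$. So the new slacks $s'$ have $\sum_a s'(a)^-\le c(X)/2$. Slacks inside surviving blossoms are unchanged.

Each surviving maximal blossom $B$ has $\chi_B(X)=0$. Discard the arcs of $X$ with both ends in $B$, and if $X$ meets $\partial B$ add the arcs of Lemma 2.1. This gives $X'$, and $c(X')=s'(X')\le s'(X)\le c(X)$.

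Flipping $X'$ and changing base arcs negates the slacks of $X'$ and preserves the others. The violation is then $s'(X')+\sum_a s'(a)^-\le\frac32c(X)$. Remove it by raising costs. ∎

**Lemma 2.3.** Suppose node $v$ meets only two arcs, which lie at opposite ports and lead to distinct other nodes $u,w$. If $v$ is suppressed and the two costs are added, a certificate can be maintained.

**Proof.** Suppose $v$ is a child of a blossom $B$. Then its arcs are consecutive cycle arcs. If $B$ has at least three children, the merged arc replaces them. Otherwise $B=A_0+v$; delete $B$ and add $z_B$ to $z_{A_0}$.

Suppose $v$ is in no blossom. Delete the blossoms that contain both $u$ and $w$ and are based at one of the two arcs. These include all their own ancestors.

In each case the merged arc has slack at least the sum of the two old slacks. No other slack decreases, and the remaining cycle arcs are tight. ∎

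## 3. The Search

Some half-arcs are designated *roots*. They represent artificial flow that we wish to cancel. Let $r(X)$ be the number of roots in $X$, and define the *surplus*
$$\sigma_L=\max\{L\,r(X)-c(X): X\text{ balanced}\}\ge0.$$
To *augment* by $X$ is to apply Lemma 2.2 and delete the flipped roots.

**Lemma 3.1.** For every $L$, augmenting by $X$ decreases $\sigma_L$ by at least $L\,r(X)-c(X)$.

**Proof.** A balanced set $Z$ of the new network combines with $X'$ into a balanced set of the old one. The combination has $r(X)+r(Z)$ roots. Since costs were only raised, its cost is at most $c(X)$ plus the new cost of $Z$. ∎

A *search* lowers the cost of every root at unit rate while maintaining a certificate. It is the bidirected form of Edmonds' search [EJ, GK, G18].

The search grows a forest of maximal pieces, each *reached* by one end of a tight arc. At a reached piece, the ends with the same sign as that end are *falling* and the others are *rising*. The dual variable of the piece changes at unit rate, so that a rising end lowers the slack of its arc and a falling end raises it. Thus a blossom reached by its base arc gains value; it is *outer*. A blossom reached by another arc loses value; it is *inner*. A root is regarded as having an extra rising end. There are four events.

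*Grow.* A tight arc has a rising end and an end at an unreached piece. That piece is reached. If the arc is a root, this starts a new tree.

*Shrink.* A tight arc has two rising ends at pieces of one tree. The cycle it closes becomes an outer blossom of value 0, based at the arc that reached its top piece. (An inner blossom has only one rising end, so it cannot be the top piece.)

*Expand.* An inner blossom $B$, reached by $a$, has value 0. Remove $B$. The children on the route of Lemma 2.1 are reached in order from $a$ to $\eta(B)$, and the others become unreached. In the exceptional case of that lemma, $B$ is not expanded but is replaced by an outer blossom with the same cycle and base arc $a$.

*Succeed.* A tight arc has rising ends in two trees, or a tight half-arc has a rising end at a piece. The search returns this arc and the tree paths to the roots, completed inside blossoms by Lemma 2.1.

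A search *fails* if it reaches a given time limit without succeeding. Simultaneous events are taken in a fixed order. Hence omitting arcs that take part in no event does not change the search.

Call a port outer, inner or unreached according as $Y(p)$ is increasing, decreasing or constant. Call the initial blossoms *old*. Let $o_B$ be the value gained by $B$ as an outer blossom. For ports $p,q$ at different nodes, the *load* $\ell(p,q)$ is the slack lost so far by a hypothetical arc $pq$ that is never a base arc. The following facts are immediate from the events.

**Search Properties**

(i) There are $O(n)$ events. A set $X$ returned at time $t$ is balanced, has $O(n)$ arcs and one or two roots, and had cost $t\,r(X)$ when the search began.

(ii) An outer port stays outer. A rising end keeps rising until its arc is inside a blossom.

(iii) Only old blossoms lose value. A set with $o_B>0$ stays in the family and has $z_B\ge o_B$.

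(iv) The load $\ell(p,q)$ is at most 0 until $p$ or $q$ is outer, and it is nondecreasing afterwards.

We implement the search with *timers*, in the manner of [GMG]. A timer is a quantity attached to a port. It grows at a rate determined by the status of that port, according to one of $O(1)$ rules, and rings on reaching a threshold.

Number the ports so that old blossoms are intervals. The non-outer ports then undergo $O(n)$ status changes in all, each applied to an interval. A segment tree with range addition and range maximum gives the next ring in each interval, and a heap gives the earliest. When a port becomes outer, its timers move to the heap. The values $Y(p)$ are maintained likewise. Each operation takes amortized time $\tilde O(1)$.

An arc needs attention only once one of its ends is rising. Its slack is then watched by a timer at its other port. The base end of a blossom is updated separately when that blossom is reached. A timer whose two ports have entered one blossom is discarded when it rings.

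So a search on $m'$ arcs takes time $\tilde O(n+m')$. Arcs with nonnegative slack, and further timers, can be added during the search in time $\tilde O(1)$ each. Among parallel arcs that are not base or cycle arcs, we need only the cheapest that has not yet taken part in an event (treating roots separately). We keep such arcs in heaps.

## 4. Perturbed Searches

This section describes a *trial*, which finds many cheap augmentations when many exist. Its parameters are a time limit $L$, an integer $1\le\kappa\le6n$, and a number $1\le\mu=O(\log n)$.

A *link* is a pair of ports at different nodes. An arc on a link is *free* if it is not a base arc or a cycle arc. Let $N=\Theta(n^2)$ be a sufficiently large power of two. Each link $e$ has a *tolerance* $\tau_e$, which starts at $\tau_0=L/N$ and is never moved outside $[\tau_0,NL]$.

Call a set *wide* if it has more than $8n/\kappa$ nodes, and *narrow* otherwise. Fewer than $\kappa/8$ wide sets gain value at any moment, so
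$$\sum_{B\text{ wide}}o_B\le\kappa L/8.\tag{2}$$
Let $D(p,q)$ be the sum of $o_B$ over the wide sets that separate $p$ and $q$. A link is *enclosed* if a narrow set with $o_B>0$ contains both its ports.

A trial consists of $R=\lceil\kappa/10\rceil$ rounds of the following steps.

**Step 1.** For each link choose $\theta_e$ independently and uniformly from $\{0,1/N,\dots,1-1/N\}$. Add $\theta_e\tau_e$ to the costs of its free arcs. Search with time limit $L$. A link is *hit* if one of its free arcs takes part in an event.

**Step 2.** Halve the tolerance of each hit link. Choose a random set of *cut* links, as described in Section 5. For each cut link that is neither hit nor enclosed, double its tolerance with probability $\gamma=1/(1000\mu)$.

**Step 3.** Restore the costs and certificate that held before Step 1. If the search returned a set $X$, augment by $X$, and reset to $\tau_0$ the tolerance of every link that acquires a free arc. (*Comment:* $c(X)\le L\,r(X)$, and $O(n)$ links are reset.)

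Here we need only one fact about cutting. Given the search, a link $e$ that is not enclosed is cut with probability at most
$$\big(|\ell(e)-D(e)|+D(e)\big)/\tau_e,\tag{3}$$
where $\tau_e$ is the tolerance used in Step 1.

**Lemma 4.1.** Suppose some balanced $H$ has $r(H)\le\mu\kappa$ and $c(H)\le(r(H)-\kappa)L$. Then with probability at least $1/2$ the trial makes at least $\kappa/20$ augmentations.

**Proof.** Discard the walks of $H$ that have no root. If a walk enters a port twice, remove the closed walk in between. Neither operation increases the cost, so we may assume $|H|=O(\mu\kappa n)$.

When an augmentation flips $X'$, replace $H$ by $H-X'$ together with the flipped arcs of $X'-H$. Then drop any walk that contains a flipped root. This decreases $r(H)$ by at most 2, increases $c(H)$ by at most $3L$, and adds $O(n)$ arcs. So at the start of every round
$$c(H)\le(r(H)-\kappa/2)L\le\mu\kappa L,\qquad |H|\tau_0\le\kappa L/100.\tag{4}$$

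Consider a round whose search ends at time $t$. Let $-v(a)$ be the final slack of $a$ with the perturbation left out. Thus $v(a)\le\theta_e\tau_e$ for a free arc on link $e$, and $v(a)\le0$ for other arcs. Define
$$V=\sum_{a\in H}v(a)^+,\qquad \xi(a)=v(a)-\sum_{B\text{ wide}}o_B\chi_B(a).$$
Equation (1) for the final dual, with Search Property (iii), gives $\xi(H)\ge t\,r(H)-c(H)$. Inequality (2) gives $\sum_H\xi(a)^+\le V+\kappa L/8$. Therefore
$$\sum_{a\in H}\xi(a)^-\le V+\kappa L/8+c(H),\tag{5}$$
and by (4) a failed search has $V\ge3\kappa L/8$.

Next we show that a free arc $a$ on link $e$ satisfies
$$E[v(a)^+]\le2\tau_e\Pr[e\text{ is hit}].\tag{6}$$
Fix the perturbations of the other links. Let $v^*$ be the final value of $\ell(e)-s(a)$ in the search without the free arcs of $e$, where $s$ is the slack before Step 1. If $e$ is not hit, the two searches coincide and $v(a)=v^*\le\theta_e\tau_e$. So $e$ is hit whenever $\theta_e\tau_e<v^*$, which has probability at least $\min(1,v^*/\tau_e)$. Since always $v(a)\le\tau_e$, the cases "hit" and "not hit" each contribute at most $\tau_e\Pr[e\text{ is hit}]$. This proves (6).

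Let $\Phi$ be the sum of $\tau_e-\tau_0$ over the free arcs of $H$, where $e$ is the link of the arc. It starts at 0 and is never negative. Step 3 does not increase it. By (6), the halvings of a round decrease it in expectation by at least $E[V]/4-|H|\tau_0/2$.

If $e$ is not hit, its free arcs do not become base arcs, so $\xi(a)=\ell(e)-D(e)-s(a)$. Hence
$$|\ell(e)-D(e)|+D(e)=\ell(e)+2(\ell(e)-D(e))^-\le s(a)+v(a)^++2\xi(a)^-.$$
By (3), (5) and $s(H)\le c(H)$, the doublings increase $\Phi$ in expectation by at most $\gamma(3E[V]+3c(H)+\kappa L/4)$.

With (4), the expected change of $\Phi$ in a round is at most $\kappa L/100-E[V]/5$. So the expected sum of $V$ over the trial is at most $R\kappa L/20$. The expected number of failures is then at most $2R/15$. By Markov's inequality, at least half the rounds succeed with probability at least $1/2$. ∎

## 5. Executing a Trial

This section shows that a trial takes expected time $\tilde O(n^2)$, although it runs up to $\Theta(n)$ searches on a dense network.

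At the start of the trial, refine the blossom forest to a binary tree whose leaves are the nodes. Any $k\ge2$ leaves can be divided into those below some tree vertex, $W$, and the rest, $U$, with both of size at most $2k/3$. Start with all nodes and recurse on both sides. Call the resulting pairs $(U,W)$ *blocks*.

Each link joins the two sides of exactly one block, and each node is in $O(\log n)$ blocks. An old blossom that meets both $U$ and $W$ contains $W$. This holds in every round, since augmentations only remove sets.

Fix a block, and let $u$ and $w$ range over the ports of $U$ and $W$. Call a function of $(u,w)$ *additive* if it is a function of $u$ plus a function of $w$. For an old blossom, the indicator that it separates $u$ and $w$ is additive. Let $o(p,q)$ be the sum of $o_B$ over the sets containing both $p$ and $q$. Then at all times
$$\lambda(u,w)=\ell(u,w)+2o(u,w)$$
is additive.

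Let $P(p)$ be the sum of $o_B$ over the wide sets containing $p$. At the end of the search compute $f$, and define $d$, by
$$f(u)-f(w)=\lambda(u,w)-P(u)-P(w),\qquad d(p,q)=|f(p)-f(q)|+D(p,q).$$
We have $f(u)-f(w)\ge\ell(u,w)-D(u,w)$, with equality if the link is not enclosed. In particular $\ell(u,w)\le d(u,w)=O(L)$.

The links with a given block and tolerance form a *bin*. A bin is divided into *layers*, and a layer into port-disjoint *clusters* of links. Insertions follow a binary counter [BS]: the new link and all layers cleared by the carry are merged into the next layer, as a single cluster. A trial makes polynomially many insertions, so a bin has $O(\log n)$ layers. Thus each port is in $\tilde O(1)$ clusters.

**Cutting.** For a cluster of tolerance $\tau$, lay a randomly shifted grid of spacing $\tau$ on the line. Mark each wide set independently with probability $\min(1,o_B/\tau)$; one marking serves all clusters of this tolerance. Two ports are in the same *cell* if their $f$-values lie in the same grid interval and no marked set separates them. Then
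$$\tfrac12\min(1,d(p,q)/\tau)\le\Pr[p,q\text{ lie in different cells}]\le d(p,q)/\tau.\tag{7}$$
A link is cut if its ports lie in different cells. This gives (3).

The *main* cell is one with the greatest sum of degrees in the cluster. The *work* of the cluster is the sum of degrees in the other cells. Scan the links at those cells. The uncut ones form new clusters, one per cell. Links that are cut or that change tolerance are removed and inserted in their proper bins. Apart from work and insertions, this takes time $\tilde O(n)$ per round.

**Lemma 5.1.** The expected total of work and insertion time in a trial is $\tilde O(n^2)$.

**Proof.** A link that is scanned but not cut moves to a cluster of at most half the size. Between two of its insertions a link takes part in $O(\log n)$ merges. So the total is $O(\log^2n)$ per insertion.

There are $O(n^2)$ initial insertions. A round has $O(n)$ hits and resets, and $O(n^2/\kappa)$ enclosed links. It cuts $O(n^2/N)$ links of maximum tolerance in expectation. Every other cut causes a doubling with probability $\gamma$. A link is doubled $O(\log n)$ times between consecutive hits or resets, so there are $O(n^2\log n)$ doublings. Hence the expected number of insertions is $\tilde O(n^2)$. ∎

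It remains to run Step 1 while *revealing* few links to the search. Before the search, each cluster chooses a uniformly random link $u^*w^*$ of its own. Define
$$\psi(u)=\lambda(u,w^*)-\lambda(u^*,w^*),\qquad\psi(w)=\lambda(u^*,w)-\lambda(u^*,w^*).$$
Call the block *open* once every old blossom containing $W$ has been expanded. Let $\varphi(u)$ be the maximum of $0$, $\ell(u,w^*)$, $\ell(u^*,w^*)$, and also $\psi(u)$ if $u$ is outer and the block is open. Define $\varphi(w)$ symmetrically.

**Lemma 5.2.** (i) At all times $\ell(u,w)\le3\max(\varphi(u),\varphi(w))$.

(ii) The value $\varphi(p)$ never exceeds the largest final $d$-distance between two of $p,u^*,w^*$.

**Proof.** (i) If the block is not open, $W$ has always been inside one maximal blossom, so $\ell(u,w)=\ell(u,w^*)$. Suppose it is open. If neither port is outer, $\ell(u,w)\le0$. If only $u$ is outer, additivity gives $\ell(u,w)=\psi(u)+\ell(u^*,w)$. The case of $w$ is symmetric.

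Suppose both are outer. By laminarity, $o(u,w)$ is at least the minimum of $o(u,w^*)$, $o(u^*,w^*)$ and $o(u^*,w)$. Accordingly $\ell(u,w)$ is at most one of
$$\ell(u,w^*)+\psi(w),\qquad \ell(u^*,w^*)+\psi(u)+\psi(w),\qquad \ell(u^*,w)+\psi(u).$$

(ii) A positive load is at most its final value, and hence at most $d$. Once the block is open, $\lambda(u,w)$ equals $Y(u)+Y(w)$ plus a constant determined by the initial dual. So $\psi(u)$ changes as $Y(u)-Y(u^*)$, and is nondecreasing when $u$ is outer. Its final value is $f(u)-f(u^*)+P(u)-P(u^*)\le d(u,u^*)$. The argument for $\psi(w)$ is the same. ∎

In each cluster, give each port $p$ a level $\nu(p)$, initially $1/N$. Whenever $\varphi(p)\ge\nu(p)\tau/3$ and $\nu(p)<1$, double $\nu(p)$; this takes precedence over search events. Reveal every link of the cluster at $p$ with $\theta_e<\nu(p)$. Arcs that are not free are always available to the search.

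By Lemma 5.2(i), an unrevealed link has $\ell(e)<\theta_e\tau$ whenever an event is chosen, so its free arcs are not tight. The lazy search is therefore exactly the search of Step 1. In particular its outcome is independent of the links $u^*w^*$.

Each term of $\varphi$ matters only after one of its two ports is outer. Its rate then depends only on the status of the other port, except that a load stops changing when its ports share a blossom. So timers maintain all levels in time $\tilde O(n)$ per search.

The numbers $\theta_e$ are drawn lazily. Suppose $\nu(p)$ rises to $\nu$. An unrevealed link at $p$ is known only to have $\theta_e\ge\nu'$, where $\nu'$ is the larger previous level of its ports (0 at the start). It must be revealed with probability $(\nu-\nu')^+/(1-\nu')\le\nu$. Sampling at rate $\nu$ and rejecting does this in expected time $\tilde O(1+\nu\deg p)$.

**Theorem 5.1.** A trial takes expected time $\tilde O(n^2)$.

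**Proof.** Fix the outcome of a search and a cluster $Q$. The final level of $p$ is at most $1/N+6\min(1,\varphi(p)/\tau)$. By Lemma 5.2(ii) and (7), $\min(1,\varphi(p)/\tau)$ is at most twice the probability that one of $p,u^*,w^*$ is outside the main cell.

Suppose the cells give work $x$. The random link $u^*w^*$ has a port outside the main cell with probability at most $x/|Q|$. So the degrees of the ports $p$ for which the above event occurs have expected sum at most $x+2|Q|\cdot x/|Q|=3x$.

Thus the expected time of a round is $\tilde O(n)$ plus $\tilde O(1)$ times its expected work and insertion time. Lemma 5.1 completes the proof. ∎

## 6. Phases

A *phase* removes all cheap augmentations, so that an unperturbed search can run for a prescribed time. With large capacities there may be far more than $n$ of them, and we remove most by a directed flow. In this section $m$ is the number of bundles.

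**Lemma 6.1.** In expected time $\tilde O(m+n^2)$ we can find a balanced $X$ with $c(X)\le L\,r(X)$ whose augmentation leaves $\sigma_L\le6nL$.

**Proof.** Give each non-base arc the *length* $c(a)-\sum y(p)\ge0$, summing over its ends. The length of a balanced set of such arcs is its cost. Discard the base arcs and the arcs longer than $2L$.

Split a set attaining $\sigma_L$ into walks. Each contributes at most $2L$. At most $2n$ contain a base arc, and any other walk with a discarded arc contributes a negative amount. So discarding loses at most $4nL$. Round the lengths up to positive multiples of $L/M$, where $M$ bounds the number of arcs. This loses at most $L$ more. Now subtract $L$ from the length of each root.

Form a directed graph on the ports and one extra vertex $*$. A bundle $pq$ gives edges $\bar p\to q$ and $\bar q\to p$. A bundle of half-arcs at $p$ gives $*\to p$ and $\bar p\to *$. Find a minimum cost circulation and average the two edges of each bundle. This gives an optimal fractional balanced set, with half-integral values. Its support has no directed cycle avoiding $*$, since such a cycle has positive length.

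Every node has an even number of ends of fractional bundles. Join the fractional half-arcs to $*$ and take an Euler tour of each component. Add $\pm\frac12$ along the tour so that the changes cancel at each passage through a node, except possibly at the start. One of the two complementary choices does not increase the length. The result is integral, with total imbalance at most $n$.

While some port $p$ has more ends than $\bar p$, remove an arc at $p$. If the arc is $pq$ and $\bar q$ now has an excess, continue from $\bar q$. This follows a directed path of the support, so it stops in $O(n)$ steps. It reduces the imbalance and removes at most one root.

After $O(n^2)$ steps we have a balanced $X$ with $L\,r(X)-c(X)\ge\sigma_L-6nL$. If the left side is negative, take $X=\emptyset$ instead. Apply Lemma 3.1. ∎

We may assume that $X$ uses the cheapest of any parallel non-base arcs, treating roots separately. Its augmentation then creates $O(n^2)$ bundles.

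Let $h=\lceil\log_2 6n\rceil$, and let $\mu$ be the least power of two that is at least $4(h+1)$. Put $\kappa_i=2^{h-i}$ and $L_i=(2-4i/\mu)L$. A phase with parameter $L$ is as follows.

**Step 1.** Augment by the set of Lemma 6.1 for $L_0=2L$.

**Step 2.** For $i=1,\dots,h$, run $100\mu$ trials with parameters $L_i,\kappa_i,\mu$.

**Step 3.** Run an unperturbed search with time limit $L$. If it succeeds, restore the costs and certificate, augment, and repeat. If it fails, keep its costs and certificate and stop.

**Theorem 6.1.** A phase that removes $j$ roots raises costs by at most $3jL$ in total, and then lowers the cost of each remaining root by $L$. Blossoms gain value only in its last search. It creates $\tilde O(n^2)$ bundles and takes expected time $\tilde O(m+n^2)$.

**Proof.** Every augmentation has $c(X)\le2L\,r(X)$, so Lemma 2.2 gives the assertions about costs and values.

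Let $I_i$ be the statement $\sigma_{L_i}\le\kappa_iL_i$. Step 1 establishes $I_0$. By Lemma 3.1, $I_i$ cannot become false during iteration $i$ or later.

Suppose $I_{i-1}$ holds, so $\sigma_{L_{i-1}}\le4\kappa_iL$. Since $L_{i-1}-L_i=4L/\mu$, every balanced $X$ with $c(X)\le L_i\,r(X)$ has at most $\mu\kappa_i$ roots. By Lemma 3.1, at most $\mu\kappa_i$ augmentations remain in the phase.

While $I_i$ is false, Lemma 4.1 applies to a set attaining $\sigma_{L_i}$. So each trial makes $\kappa_i/20$ augmentations with conditional probability at least $1/2$. At most $20\mu$ trials can do so. By Hoeffding's inequality, $I_i$ is still false after $100\mu$ trials with probability at most $e^{-18\mu}$.

Thus $I_h$ holds with probability at least $1-n^{-2}$, and then Step 3 makes $O(\mu)$ searches. In any case $I_0$ limits the phase to $O(\mu n)$ augmentations. The bounds follow from Theorem 5.1. ∎

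## 7. Minimum Cost Flows

This section gives a recursive procedure. Its input is a residual network with *true costs* $c^\circ$, and an accuracy $\varepsilon$. It flips a balanced set and returns a certificate for *working costs* $c$ whose *error* $\sum_a|c(a)-c^\circ(a)|$ is at most $\varepsilon$.

Let $S$ bound the number of scales in any call. Let $K$ be a sufficiently large constant times $S^3$, and put $k_0=40(S+1)K$. We will see that $S$ is polylogarithmic.

Consider a call with $n_0$ nodes. Each scale adds at most $n_0$ *midpoints* by subdividing arcs, and at most $k_0$ *temporary* half-arcs. So there are always $n\le(S+1)n_0$ nodes. Let $M$ bound the number of arcs, including these additions. A set is *large* if it has more than $n_0/K$ nodes.

A scale starts with a dual for $c^\circ$ that has violation at most $g$ and no large sets. Its sets were blossoms of the previous scale. The first scale has $y=0$, no sets, and $g$ equal to the least power of two $g_0\ge1+\sum|c^\circ(a)|$.

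**Step 1a.** While a non-base arc $a$ has negative slack and lies in some $\partial B$, lower $z_B$ until $s(a)=0$ or $z_B=0$. In the latter case remove $B$. Call the remaining maximal sets *parts*.

**Step 1b.** Subdivide each two-ended base arc of a part by a midpoint with $y=0$. The two new arcs meet the midpoint at opposite ports and inherit the roles of the old arc. Divide its true cost so that one of them is tight.

**Step 1c.** At every port $p$ add $2M+2$ *artificial* half-arcs of true cost $Y(p)$.

**Step 2a.** Call the procedure on each part, with accuracy $\varepsilon'=g/(128nM)$. The input consists of the arcs with all their ends in the part, and the new arcs of Step 1b that meet the part, regarded as half-arcs. Adopt the returned flips, working costs and certificates in place of the dual on the parts.

**Step 2b.** Flip each arc of negative slack that has no end in a part. Restore balance outside the parts by flipping artificial arcs. Raise costs to remove any remaining violation. Delete the unflipped artificial arcs and make the flipped ones the roots.

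**Step 3.** Let $J=O(\log nM)$ be a power of two such that there are at most $2^{J-1}$ roots. While there are more than $k_0$ roots, round their number up to a power of two $k$, and run a phase with $L=g/(32Jk)$.

**Step 4.** Make the remaining roots temporary half-arcs, with true cost equal to working cost. They are no longer roots. If $g\le\varepsilon$, go to Step 5. Otherwise remove the large sets and revert to true costs. Round $y$, $z$ and the temporary costs toward 0, to multiples of the largest power of two that is at most $g/(4M(2n+3))$. Halve $g$ and start the next scale.

**Step 5.** Each temporary half-arc that is in the form it had as a root becomes a root again. Delete the others. While roots remain, search with no time limit, keep the resulting costs and certificate, and augment. Finally suppress the midpoints by Lemma 2.3.

**Lemma 7.1.** Step 1 does not increase the violation and adds at most $n_0$ midpoints. Step 2 ends with a certificate that has no large sets and error at most $g/32$.

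**Proof.** Lowering $z_B$ in Step 1a helps $a$ at least as much as it hurts $\eta(B)$, and it hurts no other arc. Steps 1b and 1c preserve the violation. Every part contains a cycle, and every cycle contains one of the $n_0$ original nodes. So there are at most $n_0$ parts.

Let $Y'$ denote the values after Step 2a, and let $p$ be a port of a part. By balance, the numbers of artificial arcs flipped at $p$ and at $\bar p$ differ by at most $2M$. So at least two artificial arcs now lie at $p$. Each has true cost $Y(p)$ or $-Y(\bar p)\le Y(p)$. At most one of them is a base arc. The slack of another is nonnegative, so $Y'(p)\le Y(p)+\varepsilon'$.

Consider an arc that meets a part but was not passed to a recursive call. It was not a base arc, so Step 1a left its slack nonnegative. Its slack is now at least $-2\varepsilon'$. All other arcs have nonnegative slack after the flips of Step 2b. The error is therefore at most $n\varepsilon'+2M\varepsilon'\le g/32$. Every new blossom lies in a part, so it is not large. ∎

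**Lemma 7.2.** Step 3 runs at most $129J$ phases and ends with error at most $g/8$ on the arcs other than roots. The next scale starts with violation at most $g/2$.

**Proof.** The phases with a given $k$ remove at most $k$ roots, so they raise costs by at most $3g/(32J)$. The total raise is at most $3g/32$. This gives the error bound.

Let $Z$ be the balanced set whose flip would restore the flow that held after Step 1. It contains all current roots, and $c(Z)\ge0$ throughout Step 3. The dual of Step 1 shows that the flips of Step 2 had true cost at least $-g$. So Step 3 starts with $c(Z)\le g+g/32$.

Flipping a set $X'$ decreases $c(Z)$ by $c(X')\ge0$. Raising costs adds at most $3g/32$ in all. A phase that ends with more than $k/2$ roots subtracts at least $g/(64J)$ in its last search. So there are at most $128J$ such phases, and at most $J$ others.

The last searches of the phases have total duration at most $5g/k_0$. At most $(S+1)K$ large sets gain value at once. Hence the large sets have total value at most $g/8$, and removing them adds at most this much violation. Reverting to true costs adds at most $g/8$, and rounding adds at most $g/4$. ∎

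In Step 5, the set that restores the original flow is balanced and contains every root. Its cost stays nonnegative, so every search succeeds. Each augmentation has cost 0 and adds no error. After at most $Sk_0$ searches no temporary arcs remain. Thus the procedure is correct.

**Theorem 7.1.** Consider a bidirected network with $n$ nodes and no parallel edges, whose costs, capacities and demands are integers of magnitude at most $C$. In expected time $n^2\log^{O(1)}(nC)$ one can find a minimum cost integral flow or determine that none exists.

**Proof.** Meet each demand with a new saturated half-edge, whose unit cost exceeds twice the sum of $|c^\circ(a)|$ over the original arcs. Run the procedure with $\varepsilon=1/4$. Afterwards every balanced set has true cost at least $-1/4$, and so at least 0. The flow is therefore optimal. It uses a new half-edge only if the given problem is infeasible.

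We first bound the numbers. A scale raises each $Y(p)$ by $O(g)$, so $Y(p)\le O(g_0)$ throughout the scales. Since $Y(p)+Y(\bar p)=2\sum_{B\ni p}z_B\ge0$, this also bounds $|y|$ and $z$. Hence true costs have magnitude $O(Sg_0)$. The searches of Step 5 last at most the cost of the restoring set, which is $O(MSg_0)$.

Each level of recursion thus multiplies $M$ by $(Sn)^{O(1)}$, and multiplies the largest cost and $1/\varepsilon$ by $(SnM)^{O(1)}$. The depth is at most $\log_2n$. So $S=O(\log^3 nC)$ suffices.

If all costs and dual values are multiples of $\alpha$ when a search starts, an induction shows that grow and expand events occur at multiples of $\alpha$, and the other events at multiples of $\alpha/2$. So a search adds one fractional bit beyond those of its data and time limit. A call keeps the results of $\tilde O(1)$ searches, and Step 4 stops bits from accumulating across scales. Hence all numbers have $\tilde O(1)$ bits.

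Now we bound the time. In Step 1a the slack of a non-base arc never decreases, so each iteration finishes a bundle or removes a set. With path sums in the forest of sets, these take time $\tilde O(1)$ and $\tilde O(n)$ respectively.

Let the *size* $q$ of a call be $n_0$ plus its number of half-arc bundles. Its input has $O(n_0^2)$ other bundles, because only true costs are passed down. It recurses only if $n_0\ge K$. Its recursive calls have at most $n_0/K$ nodes each, and total size $O(S^3)q\le Kq/2$. So the sum of $n_0q$ over the calls at least halves with each level.

Apart from recursion a call creates $\tilde O(n_0q)$ bundles. By the geometric decrease, the same bound holds for the bundles it receives from its recursive calls. Theorem 6.1 and Lemma 7.2 then show that it spends expected time $\tilde O(n_0q)$ outside those calls. The top call has $q=O(n)$, so the total is $\tilde O(n^2)$. ∎

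## 8. Subgraphs, Joins and Shortest Paths

In this section the underlying graph is simple, and all data are integers of magnitude at most $C$.

**Theorem 8.1.** A maximum weight DCS, with arbitrary edge multiplicities, can be found in expected time $\tilde O(n^2)$. So can a minimum $T$-join.

**Proof.** Attach each edge $ij$ to the ports $i^+$ and $j^+$.

For DCS, its capacity is its multiplicity and its cost is its negated weight. Node $i$ has demand $u_i$, and a half-edge at $i^+$ with cost 0 and capacity $u_i-l_i$.

For a $T$-join, the edge has capacity 1 and its cost is its length. Each node $i$ has a loop with both ends at $i^-$, cost 0 and capacity $n$. The demand is 1 on $T$ and 0 elsewhere.

In both cases flows correspond to feasible subgraphs, and Theorem 7.1 applies. ∎

**Theorem 8.2.** In an undirected graph with no negative cycle, the shortest path lengths from a vertex $i$ to all vertices can be found in expected time $\tilde O(n^2)$.

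**Proof.** Assume the graph is connected. The distance from $i$ to $j$ is the length of a minimum $\{i,j\}$-join. Run the procedure of Section 7 on the network for $T=\emptyset$, with $\varepsilon=1/4$. The resulting flow has true cost 0. Add a tight root $a$ at $i^-$ and search until no events remain.

Fix $j\ne i$. A half-arc at $j^-$ of cost $Y(j^-)$ could be added at any time without violation. So every set of flips that produces an $\{i,j\}$-join has working cost at least $-c(a)-Y(j^-)$. Such a set exists. Hence $j^-$ is outer, since otherwise this bound would grow without limit as the search continued.

The tree path to $j^-$, completed by Lemma 2.1, attains the bound. The distance is therefore the integer nearest to $-c(a)-Y(j^-)$. ∎

## References

[A] R. P. Anstee, "A polynomial algorithm for b-matchings: an alternative approach," *Inform. Process. Lett.* 24, 1987.

[BLL] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, "Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances," *Proc. STOC*, 2021.

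[BNW] A. Bernstein, D. Nanongkai and C. Wulff-Nilsen, "Negative-weight single-source shortest paths in near-linear time," *Proc. FOCS*, 2022.

[BS] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: static-to-dynamic transformation," *J. Algorithms* 1, 1980.

[CKL] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," *Proc. FOCS*, 2022.

[DHZ] R. Duan, H. He and T. Zhang, "A scaling algorithm for weighted $f$-factors in general graphs," arXiv:2003.07589.

[DPS] R. Duan, S. Pettie and H.-H. Su, "Scaling algorithms for weighted matching in general graphs," *ACM Trans. Algorithms* 14, 2018.

[EJ] J. Edmonds and E. L. Johnson, "Matching: a well-solved class of integer linear programs," in *Combinatorial Structures and Their Applications*, 1970.

[G83] H. N. Gabow, "An efficient reduction technique for degree-constrained subgraph and bidirected network flow problems," *Proc. STOC*, 1983.

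[G18] H. N. Gabow, "Data structures for weighted matching and extensions to $b$-matching and $f$-factors," *ACM Trans. Algorithms* 14, 2018.

[G20] H. N. Gabow, "A weight-scaling algorithm for $f$-factors of multigraphs," arXiv:2010.01102.

[GK] A. V. Goldberg and A. V. Karzanov, "Path problems in skew-symmetric graphs," *Combinatorica* 16, 1996.

[GMG] Z. Galil, S. Micali and H. N. Gabow, "An $O(EV\log V)$ algorithm for finding a maximal weighted matching in general graphs," *SIAM J. Comput.* 15, 1986.

[GS] H. N. Gabow and P. Sankowski, "Algebraic algorithms for $b$-matching, shortest undirected paths, and $f$-factors," arXiv:1304.6740.

[GT] H. N. Gabow and R. E. Tarjan, "Faster scaling algorithms for general graph-matching problems," *J. ACM* 38, 1991.

[L] J. Li, "Balancing weights, directed sparsification, and augmenting paths," arXiv:2604.14633.

[LLZ] G. Z. Li, J. Li and J. Zhang, "Maximum cardinality matching in $n^{2+o(1)}$ time," arXiv:2610.40591.

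[MF] "Maximum flow and minimum-cost flow in near-linear time," arXiv:2612.21496.

[O] OpenAI, "Almost-linear-time maximum-cardinality matching in general graphs," preprint, 2026.
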